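# When Is Total Correlation Sufficient for Control? An Exact Criterion and Optimal Error Bounds for Multi-View Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-view reinforcement learning agents often act on a latent state trained to maximize a Total Correlation (TC) objective. Hwang et al. (2023) state that every maximizer is $Q^*$-sufficient. Their proof needs the objective to reach a ceiling that noisy sensors put out of reach, and without this requirement the statement fails. In this paper, we give a necessary and sufficient condition for all maximizers to determine $Q^*$. We then bound the error of encoders that miss the optimum by $\varepsilon$. If $Q^*$ survives the loss of any one view, the worst-case squared error with $V$ sensors is $\Theta(\min\{1,\sqrt V\varepsilon\})$. If it approximately survives views missing at random, we find the worst-case error up to universal constants, jointly in the gap, the missing rate, and the approximation error. For $V$ uniformly informative noisy sensors, the error is $O(\varepsilon/V)$ plus a term exponentially small in $V$.

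## 1. Introduction

An agent with many sensors must compress their readings before it can learn to act. Fuse2Control (Hwang et al., 2023) does so with a recurrent encoder whose latent state explains the dependence among the current views and the previous state-action pair. Since its objective never sees a reward, one needs a guarantee that the information relevant to control is kept.

Theorem 1 of Hwang et al. (2023) offers such a guarantee. It states that, under an ergodic full-support policy, a maximizer can give two states the same representation only if their $Q^*$-values agree.

However, the proof assumes that an upper bound on the objective is attained. If all sensor readings have positive probability, this happens only when the next state is independent of the current state and action. Without attainment, the theorem has a counterexample. It also says nothing about encoders that are only nearly optimal.

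In this paper, we show that sufficiency is governed by how well the environment tolerates missing views. We characterize when all maximizers determine $Q^*$, and recover the guarantee of Hwang et al. under attainment as a special case. For arbitrary encoders, we prove two error bounds with matching lower bounds. These bounds need no ergodicity, action coverage, or rank condition. They also yield exact $Q^*$-sufficiency for noisy sensors, even when the optimization gap grows linearly with the number of views.

## 2. Related Work

**Sufficient representations in RL** $Q^*$-sufficiency goes back to Li et al. (2006). Rakelly et al. (2021) establish it for forward information in fully observed MDPs. Under partial observability, a recursive summary that predicts the next observation also predicts later ones (Littman et al., 2001; Subramanian et al., 2022; Ni et al., 2024). Our Lemma 2 is this known fact for stochastic encoders. Approximate information states (Subramanian et al., 2022) give quantitative guarantees, but require the summary to predict the reward. Here the reward may be invisible in all future observations.

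**Multi-view redundancy** With two mutually redundant views, preserving shared information preserves the label (Sridharan & Kakade, 2008; Federici et al., 2020). Closest to our work, Wentworth & Lorell (2023; 2025) show that a latent variable making the observables independent captures whatever they hold redundantly. For two observables they bound its conditional entropy by $\epsilon_{\rm med}+2\epsilon_{\rm red}$, where the two terms are the errors in independence and redundancy. They obtain a converse by using one observable as the latent variable. The static mechanism behind our Theorem 1 is theirs, and we add the exact roles of the past and of prediction. They note that their error bound grows with the number of observables, and suggest grouping these into two halves. For squared error, Theorems 2 and 3 find the optimal rates. In particular, redundancy shrinks the coefficient of the independence error, which the two-halves bound does not capture.

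**Inequalities on product spaces** Lemma 3 is a product-space relative of the cube-partition inequality conjectured by Kahn & Park (2020) and proved by Durcik et al. (2026). Kahn and Park also point out the middle-layer example used in Section 5. We borrow the semigroup gradient method (Ben Efraim & Lust-Piquard, 2008; Bakry et al., 2014), the logarithmic energy estimate of Nash (1958), and reverse hypercontractivity (Mossel et al., 2013).

## 3. Background

**MV-POMDP** States, actions, and observations range over finite sets. The state moves according to $T(s'|s,a)$ and emits views $\vec O_t=(O^1_t,\dots,O^V_t)$ with law $\prod_v\Omega^v(\cdot|S_t)$. For a reward $r:\mathcal S\to\mathbb R$ and a discount $\gamma<1$,
$$Q^*(s,a)=\mathbb E\big[r(S')+\gamma\max_{a'}Q^*(S',a')\mid s,a\big].$$
Data are collected by a policy $\pi_D(a|H_t)$, where $H_t=(\vec O_{\le t},A_{<t})$. We count the past as an extra view $O^0_t=(H_{t-1},A_{t-1})$, so that $H_t=(O^0_t,\dots,O^V_t)$. Deleting the views in a set $M$ leaves $H_t^{\setminus M}$.

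**Total Correlation objective** The TC of several variables is the KL divergence of their joint law from the product of their marginals. An encoder draws $\hat S_0$ from $\vec O_0$ and then $\hat S_t\sim p_\theta(\cdot|\vec O_t,X_t)$, where $X_t=(\hat S_{t-1},A_{t-1})$. Its latent space may be any standard Borel space. For $t\ge1$, the objective of Hwang et al. and its gap, in nats, are
$$J_t=TC(X_t,O_t^1,\dots,O_t^V)-TC(X_t,O_t^1,\dots,O_t^V\mid\hat S_t),\qquad \Delta_t=\sup_{\text{encoders}}J_t-J_t .$$
A *maximizer* has $\Delta_t=0$ for all $t\ge1$. Maximizers exist by Lemma 1.

**$Q^*$-sufficiency** Fix a reward and an action $a$. Rescale the reward so that $Q^*(\cdot,a)$ lies in an interval of length one. For a random variable $U$, define its error and its excess error by
$$\mathrm{err}_t(U)=\mathbb E\operatorname{Var}\big(Q^*(S_t,a)\mid U\big),\qquad L_t(U)=\mathrm{err}_t(U)-\mathrm{err}_t(H_t).$$
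Let $\mu_t$ be the law of $S_t$, and let $\hat\mu_t(s)$ be the law of $\hat S_t$ given $S_t=s$. Hwang et al. call $\pi_D$ *ergodic* if $\mu_t\to\mu>0$. They call the encoder *$Q^*$-sufficient* if states with the same limit $\lim_t\hat\mu_t(s)$ have the same $Q^*$-values for every reward. We take this limit in total variation (TV).

Our error controls their notion. Integrating $(b-c)^2+(b'-c)^2\ge(b-b')^2/2$ against the common part of $\hat\mu_t(s)$ and $\hat\mu_t(s')$ gives
$$\mathrm{err}_t(\hat S_t)\ \ge\ \tfrac12\min\{\mu_t(s),\mu_t(s')\}\,\big(1-\mathrm{TV}(\hat\mu_t(s),\hat\mu_t(s'))\big)\,\big(Q^*(s,a)-Q^*(s',a)\big)^2.\tag{1}$$

## 4. Method

The objective makes the past and the sensors nearly independent given $\hat S_t$. A function of independent variables that is insensitive to each of them must be constant. Hence any quantity that the views encode redundantly is nearly determined by $\hat S_t$. We first make this exact for maximizers (Section 4.1). We then treat arbitrary encoders, using tolerance to one missing view (Section 4.2) or to many (Section 4.3), and finish with noisy sensors (Section 4.4).

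Throughout, the encoder receives all views. Missing views serve only to measure the redundancy of the environment.

### 4.1. Exact Maximizers

The *predictive state* $\Psi_t$ is the function of $H_t$ that lists the conditional law of future observations under every finite action sequence.

**Theorem 1.** Let $\pi_D$ have full support. For every $t\ge1$,
$$\max_{0\le v\le V}L_t(H_t^{\setminus v},\Psi_t)\ \le\ \sup_{\text{maximizers}}L_t(\hat S_t)\ \le\ \sum_{v=0}^V L_t(H_t^{\setminus v},\Psi_t).$$
In particular, the following are equivalent:

1. For every maximizer, $Q^*(S_t,a)$ is almost surely a function of $\hat S_t$.
2. For every $v\in\{0,\dots,V\}$, it is almost surely a function of $(H_t^{\setminus v},\Psi_t)$.

*Proof.* See Section A.2. □

The next proposition locates the case covered by the proof of Hwang et al.

**Proposition 1.** Let $\pi_D$ have full support. Suppose that an encoder reaches the ceiling
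$$J_{t+1}=I(S_t,A_t;S_{t+1})+TC(\vec O_{t+1}).$$
Then $\Delta_{t+1}=0$, and $Q^*(S_t,a)$ is a function of $\Psi_t$ alone. If moreover all $\Omega^v(o|s)$ are positive, then $S_{t+1}$ is independent of $(S_t,A_t)$.

*Proof.* See Section A.2. □

If the ceiling is reached at all times, Theorem 1 gives $\mathrm{err}_t(\hat S_t)=0$. For ergodic $\pi_D$, Eq. (1) then gives their conclusion.

### 4.2. Tolerance to One Missing View

**Theorem 2.** Consider any policy and any encoder. Let $\Xi$ be a function of $H_t$ that can be guessed from $\hat S_t$ with error probability $\delta$. Then
$$L_t(\hat S_t)\le4\sum_{v=0}^VL_t(H_t^{\setminus v},\Xi)+45\sqrt{V+1}\,(\Delta_t+\delta).$$
Conversely, for all $V\ge2$ and $\varepsilon>0$, there is an instance with $\mathrm{err}_t(H_t^{\setminus v})=0$ for all $v$, with $\Delta_t\le\varepsilon$, and with
$$L_t(\hat S_t)\ge\tfrac1{12}\min\{1,\sqrt{V+1}\,\varepsilon\}.$$

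*Proof.* See Sections B.3 and C. □

A constant $\Xi$ always has $\delta=0$. Under the assumptions of Theorem 1, a maximizer also has $\delta=0$ for $\Xi=\Psi_t$.

### 4.3. Tolerance to Randomly Missing Views

Let $M$ contain each of $0,\dots,V$ independently with probability $\eta$. The cost of these missing views to the Bayes predictor is
$$u_t(\eta)=\mathbb E_M\,L_t(H_t^{\setminus M}).$$
Write $\kappa(x)=\sqrt x+x$. Our main result determines the worst case at every gap and every level of redundancy.

**Theorem 3.** Let $0<\eta\le1/2$, $\varepsilon\ge0$, and $u>0$. Let $L^*$ be the supremum of $L_t(\hat S_t)$ over all MV-POMDPs, policies, and encoders with $\Delta_t\le\varepsilon$ and $u_t(\eta)\le u$. There is a universal constant $C$ such that
$$\frac R{24}\le L^*\le CR,\qquad\text{where}\quad R=\min\left\{1,\ \frac u\eta+\frac{\varepsilon}{\kappa\big(\eta\ln(e+\varepsilon/u)\big)}\right\}.$$

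*Proof.* See Sections B.3 and C. □

The bound does not depend on $t$ or on the numbers of views, states, actions, and observations. Its first term is information that even a maximizer may discard. Its second term is the price of imperfect optimization, which falls as the views become more redundant.

### 4.4. Noisy Sensors

Let $d_v(s,s')=1-\sum_o\sqrt{\Omega^v(o|s)\Omega^v(o|s')}$ be the squared Hellinger distance between two states as seen by sensor $v$.

**Corollary 1.** Suppose that $\sum_{v=1}^Vd_v(s,s')\ge D>0$ whenever $T(\cdot|s,\cdot)\ne T(\cdot|s',\cdot)$. For a universal constant $C'$, every policy and encoder satisfy
$$\mathrm{err}_t(\hat S_t)\le C'\Big(\frac{\Delta_t}D+|\mathcal S|\,e^{-D/4}\Big).$$
If $\pi_D$ is ergodic and the limit superior of the right side is below $\frac12\min_s\mu(s)$, then the encoder is $Q^*$-sufficient.

*Proof.* See Section B.3. □

Suppose each such pair of states is separated, at a constant noise level, by a constant fraction of the sensors. Then $D$ is proportional to $V$, so only the gap *per view* needs to be small.

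## 5. Worst-Case Environments

One family of environments gives the lower bounds in Theorems 2 and 3.

**Environment** Fix a margin $0<k\le V$ and a probability $\alpha\in(0,1]$. The state is $(x,c)$, sensor $v$ shows $x_v$, and the reward is the hidden bit $c$. At each step, $x$ is drawn afresh. With probability $\alpha$ it is uniform on
$$\{x\in\{\pm1\}^V:|x_1+\dots+x_V|\ge k\},$$
and otherwise it is the zero vector. Put $y(x)=\frac12(1+\operatorname{sgn}\sum_vx_v)$, with $\operatorname{sgn}0=0$. After action $a\in\{0,1\}$, the next $c$ equals one with probability $1-|a-y(x)|$. Thus $Q^*((x,c),1)=y(x)+\text{const}$. We keep only reachable states and take $\pi_D$ uniform, so it is ergodic and has full support.

**Encoder** Let $\hat S_t=\mathbf 1[\vec O_t\ne0]$. Observations are independent of the past, and given $\hat S_t=1$ each is a uniform sign. With $\Sigma_V$ a sum of $V$ independent uniform signs, Lemma 1 gives
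$$\Delta_t=-\alpha\ln\Pr(|\Sigma_V|\ge k),\qquad \mathrm{err}_t(H_t)=0,\qquad L_t(\hat S_t)=\alpha/4.\tag{2}$$

**Results** For odd $V$ and $k=\alpha=1$, a constant encoder is a maximizer although $Q^*$ is not constant. This refutes Theorem 1 of Hwang et al. as literally stated. Margin $k=2$ gives the lower bound in Theorem 2. Margins of order $\sqrt V$ give the second term of Theorem 3. Margin $k=V$ has $D=V$ and error at least $\Delta_t/(4D)$, so the first term of Corollary 1 has the right order.

## 6. Conclusion

We characterized when maximizing the TC objective determines $Q^*$, and found the optimal worst-case error when it is only approximately maximized. The results concern finite models and the population objective. Errors are averages under the data distribution, so we make no claim about the return of an approximate encoder under a different policy. The necessity in Theorem 1 concerns decoding $Q^*$ from the realized latent state, which is stronger than steady-state $Q^*$-sufficiency. We have not optimized the constants.

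# Supplementary Material

## A. $Q^*$-Sufficiency Analysis of Maximizers

Given $H_t$, the latent state $\hat S_t$ is independent of $(S_t,A_t,\vec O_{t+1})$. Put $f(H_t)=\mathbb E[Q^*(S_t,a)|H_t]$, shifted to lie in $[0,1]$. Extend $f$ by zero to tuples of views that have probability zero. For any function $U$ of $(H_t,\hat S_t)$, the law of total variance gives
$$L_t(U)=\mathbb E\operatorname{Var}(f\mid U).\tag{3}$$

### A.1. Background Lemmas

**Lemma 1.** The encoder that stores the history is a maximizer, with $J_t=I(O_t^0;\vec O_t)+TC(\vec O_t)$. For every encoder,
$$\Delta_t=I(O^0_t;\vec O_t\mid X_t)+TC(X_t,O^1_t,\dots,O^V_t\mid\hat S_t)\ \ge\ TC(O^0_t,\dots,O^V_t\mid\hat S_t).\tag{4}$$

*Proof.* Drop the index $t$. The first term of $J$ is $I(X;\vec O)+TC(\vec O)$. Since $X$ and $\vec O$ are independent given $O^0$,
$$I(X;\vec O)=I(O^0;\vec O)-I(O^0;\vec O|X).$$
So $J$ equals $I(O^0;\vec O)+TC(\vec O)$ minus the two nonnegative terms in Eq. (4). Both vanish when the history is stored, which proves the equality.

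Since $\hat S$ and $O^0$ are independent given $(X,\vec O)$,
$$I(O^0;\vec O|\hat S)\le I(X;\vec O|\hat S)+I(O^0;\vec O,\hat S|X)=I(X;\vec O|\hat S)+I(O^0;\vec O|X).$$
Adding $TC(\vec O|\hat S)$ proves the inequality. □

**Lemma 2.** If $\pi_D$ has full support, then for every maximizer $\Psi_t$ is almost surely a function of $\hat S_t$.

*Proof.* Call two possible histories at time $j$ *confusable* if their conditional laws of $\hat S_j$ are not mutually singular. By Eq. (4) at time $j+1$ and full support,
$$\Pr(\vec O_{j+1}\in\cdot\mid h,a)=\Pr(\vec O_{j+1}\in\cdot\mid\hat s,a)$$
for every $a$ and almost every $\hat s$ drawn given $h$. Confusable histories therefore have the same next-observation law under every action.

Extending both by the same possible pair $(a,\vec o)$ applies the same kernel to their latent laws, so the extensions remain confusable. By induction, confusable histories have the same predictive state. There are finitely many histories at time $t$, so the latent space can be partitioned according to the value of $\Psi_t$. □

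### A.2. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* For a maximizer, the $V+1$ views are independent given $\hat S_t$ by Lemma 1. The Efron–Stein inequality, applied conditionally, and Lemma 2 give
$$\mathbb E\operatorname{Var}(f|\hat S_t)\le\sum_v\mathbb E\operatorname{Var}(f|H_t^{\setminus v},\hat S_t)\le\sum_v\mathbb E\operatorname{Var}(f|H_t^{\setminus v},\Psi_t).$$
By Eq. (3), this is the upper bound.

For the lower bound, fix $v$. Consider an encoder that keeps a clock and stores $H_j$ for $j<t$. At time $t$ it keeps only $(H_t^{\setminus v},\Psi_t)$. Afterwards it appends every new action and observation.

At each time $j$, its output fixes all but at most one of $X_j,O^1_j,\dots,O^V_j$, so the second term of $\Delta_j$ vanishes. For $j\le t$, the first term vanishes because $X_j$ determines $O^0_j$. For $j>t$, it vanishes because $\Psi_t$ and the later actions and observations determine the law of $\vec O_j$ given $O_j^0$. This encoder is thus a maximizer with excess error $L_t(H_t^{\setminus v},\Psi_t)$.

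The same encoder shows that statement 1 implies statement 2. Conversely, statement 2 makes $\mathrm{err}_t(H_t)$ and the upper bound vanish. □

*Proof of Proposition 1.* Write $W=(H_t,A_t)$. By Lemma 1 and data processing,
$$J_{t+1}-TC(\vec O_{t+1})\le I(W;\vec O_{t+1})\le I(W;S_{t+1})\le I(S_t,A_t;S_{t+1}).$$
Equality in the three steps gives, respectively,
$$\Delta_{t+1}=0,\qquad I(W;S_{t+1}|\vec O_{t+1})=0,\qquad I(S_t;S_{t+1}|W)=0.$$
Let $w(\vec o)=\mathbb E[r(S_{t+1})+\gamma\max_{a'}Q^*(S_{t+1},a')\mid\vec O_{t+1}=\vec o]$. The last two identities and full support give
$$Q^*(S_t,a)=\mathbb E[w(\vec O_{t+1})\mid H_t,A_t=a]$$
almost surely. The right side is a function of $\Psi_t$.

If all emissions are positive, then $\Pr(W|s')=\Pr(W|s',\vec o)=\Pr(W|\vec o)$ for every $\vec o$ and every possible next state $s'$. So $\Pr(W|s')$ does not depend on $s'$, and $I(S_t,A_t;S_{t+1})=I(W;S_{t+1})=0$. □

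## B. Derivations of the Error Bounds

### B.1. Background Lemmas

Let $\nu$ be a law on a product of $n$ finite sets, and let $q=\prod_vq_v$ be the product of its marginals. Restrict the space to the support of $q$. Put $\rho=\nu/q$ and $\varepsilon=D_{KL}(\nu\|q)$. Unmarked expectations use $x\sim q$.

Let $x^v$ be $x$ with coordinate $v$ resampled from $q_v$. Let $K_\tau$ be the kernel that resamples each coordinate independently with probability $\tau$. For a set $G$, and with $y\sim K_\eta(x,\cdot)$, define
$$\mathcal E_G(\phi)=\tfrac12\sum_v\mathbb E\big[(\phi(x)-\phi(x^v))^2\,\mathbf 1_G(x)\mathbf 1_G(x^v)\big],$$
$$\mathcal N_G(\phi)=\tfrac1{2\eta}\mathbb E\big[(\phi(x)-\phi(y))^2\,\mathbf 1_G(x)\mathbf 1_G(y)\big].$$
We omit $G$ when it is the whole space, and write $\mathcal E(\phi,\psi)$ for the associated bilinear form.

In the orthogonal Hoeffding decomposition $\phi=\sum_B\phi_B$ over sets of coordinates, $K_\tau\phi_B=(1-\tau)^{|B|}\phi_B$ and $\mathcal E(\phi,\psi)=\sum_B|B|\,\mathbb E\phi_B\psi_B$. Hence
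$$\mathcal N(\phi)=\sum_B\frac{1-(1-\eta)^{|B|}}\eta\,\mathbb E\phi_B^2\le\min\{\mathcal E(\phi),\ \mathbb E\phi^2/\eta\}.\tag{5}$$

We use one consequence of reverse hypercontractivity (Mossel et al., 2013, Theorem 1.14 with Corollary 1.9). For every finite product law $q$, all sets $A,A'$, and $y\sim K_\eta(x,\cdot)$,
$$\Pr(x\in A,\ y\in A')\ge\big(q(A)q(A')\big)^{2/\eta}.\tag{6}$$

**Lemma 3.** For every $f$ with values in $[0,1]$ and every set $G$,
$$\operatorname{Var}_qf\le\mathcal E_G(f)+\pi\sqrt{q(G^c)\,\big(\mathcal E(f)-\mathcal E_G(f)\big)}.\tag{7}$$
If $1/\eta$ is an integer, then also
$$\operatorname{Var}_qf\le\mathcal N_G(f)+\pi\sqrt{q(G^c)\,\mathcal N(f)}.\tag{8}$$

*Proof.* Write $|\nabla\phi|^2(x)=\sum_v\mathbb E[(\phi(x)-\phi(x^v))^2\mid x]$. Fix $x$ and $0<\tau<1$. Draw $y\sim K_\tau(x,\cdot)$, and let $m_v(z)=\mathbb E[f(y)|y_v=z]$.

Changing $x_v$ to $z$ changes $K_\tau f(x)$ by $(1-\tau)(m_v(z)-m_v(x_v))$. Among two independent copies of $y_v$, exactly one is resampled with probability $2\tau(1-\tau)$. Therefore
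$$\operatorname{Var}m_v(y_v)\ge\tau(1-\tau)\,\mathbb E_{z\sim q_v}(m_v(z)-m_v(x_v))^2.$$
The coordinates of $y$ are independent, so $\sum_v\operatorname{Var}m_v(y_v)\le\operatorname{Var}f(y)\le1/4$. It follows that $|\nabla K_\tau f|\le\frac12\sqrt{(1-\tau)/\tau}$ everywhere.

Now set
$$g=\sum_{B\ne\emptyset}\frac{f_B}{|B|}=\int_0^1(K_\tau f-\mathbb Ef)\,\frac{d\tau}{1-\tau}.$$
Minkowski's inequality gives $|\nabla g|\le\pi/2$. Also $\mathcal E(g)\le\operatorname{Var}_qf=\mathcal E(f,g)$.

Split $\mathcal E(f,g)$ according to whether both endpoints $x,x^v$ lie in $G$. By symmetry, pairs with an endpoint outside $G$ contribute at most $\mathbb E[\mathbf 1_{G^c}|\nabla g|^2]$ to $\mathcal E(g)$. Cauchy–Schwarz on each part gives
$$\operatorname{Var}_qf\le\sqrt{\mathcal E_G(f)\operatorname{Var}_qf}+\tfrac\pi2\sqrt{q(G^c)\,(\mathcal E(f)-\mathcal E_G(f))}.$$
Bounding the first term by $\frac12(\mathcal E_G(f)+\operatorname{Var}_qf)$ proves Eq. (7).

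For Eq. (8), assign the coordinates independently and uniformly to $1/\eta$ blocks. Apply Eq. (7) with the blocks as coordinates. Each block contains each coordinate independently with probability $\eta$, so the block forms average to $\mathcal N_G$ and $\mathcal N$. Jensen's inequality finishes the proof. □

**Lemma 4.** The following hold.

(a) $q(\rho<1/2)\le7\varepsilon$.

(b) If $f$ takes values in $[0,1]$, then $\operatorname{Var}_\nu f\le\varepsilon+2\operatorname{Var}_qf$.

(c) Suppose that $\rho\ge c>0$ on $G$, and that on $G$ the function $\hat f$ depends only on $x^{\setminus M}$. Let $y$ be $x$ with the coordinates in $M$ resampled. For every real-valued $f$,
$$\tfrac12\mathbb E\big[(f(x)-f(y))^2\mathbf 1_G(x)\mathbf 1_G(y)\big]\le c^{-1}\,\mathbb E_\nu(f-\hat f)^2.$$

*Proof.* We have $\varepsilon=\mathbb Eh(\rho)$, where $h(\rho)=\rho\ln\rho-\rho+1\ge0$. Part (a) holds because $h>1/7$ on $[0,1/2]$.

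For (b), take $\psi=(f-\mathbb Ef)^2\in[0,1]$ and integrate Young's inequality
$$\rho\psi\le h(\rho)+e^\psi-1\le h(\rho)+2\psi.$$

For (c), put $d=(f-\hat f)\mathbf 1_G$. The left side equals $\mathbb E[d(x)^2\mathbf 1_G(y)]-\mathbb E\big[\mathbb E(d\,|\,x^{\setminus M})^2\big]$. This is at most $\mathbb Ed^2\le c^{-1}\mathbb E_\nu d^2$. □

### B.2. A Variance Inequality for Randomly Missing Views

**Lemma 5.** Let $f$ take values in $[0,1]$, and let $0<\eta\le1/2$. Put $u=\mathbb E_M\mathbb E_\nu\operatorname{Var}_\nu(f|x^{\setminus M})$, where $M$ contains each coordinate independently with probability $\eta$. For a universal constant $C_0$ and every $\lambda\ge1$,
$$\operatorname{Var}_\nu f\le C_0\Big(\frac u\eta+\frac{\varepsilon+e^\lambda u}{\kappa(\eta\lambda)}\Big).$$

*Proof.* Lowering the missing rate cannot increase $u$. Replacing $\eta$ by $1/\lceil1/\eta\rceil\ge\eta/2$, we may assume that $1/\eta$ is an integer. Write $\zeta=\varepsilon+e^\lambda u$.

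**Case 1: $\eta\lambda\le64$.** We modify $f$ on a small set so that it has low energy, and then apply Eq. (8).

*Step 1: smoothing an exponential of $f$.* Let $G=\{\rho\ge1/2\}$. Define $g=e^{-\lambda f}$ on $G$ and $g=e^{-\lambda}$ elsewhere. For $0\le\tau\le\eta$, let $\ell_\tau=\ln(K_\tau g/g)$ and $y\sim K_\tau(x,\cdot)$. Lemma 4(c), with $\hat f=\mathbb E_\nu[f|x^{\setminus M}]$ and averaged over $M$, gives
$$\mathbb E\big[(f(x)-f(y))^2\mathbf 1_G(x)\mathbf 1_G(y)\big]\le4u.\tag{9}$$
Points $y\notin G$ have $g(y)\le g(x)$, and the pair $(x,y)$ is exchangeable. Hence
$$\mathbb E[\mathbf 1_G(e^{\ell_\tau}-1)]\le\mathbb E\big[\mathbf 1_G(x)\mathbf 1_G(y)\big(\cosh(\lambda f(x)-\lambda f(y))-1\big)\big]\le2e^\lambda u.$$
The last step uses Eq. (9) and $\cosh(\lambda d)-1\le d^2e^\lambda/2$ for $|d|\le1$. Since $\ell_\tau\le\lambda$ and $q(G^c)\le7\varepsilon$,
$$\mathbb E\ell_\tau+\mathbb E[\mathbf 1_G(e^{\ell_\tau}-1-\ell_\tau)]\le7\lambda\varepsilon+2e^\lambda u\le7\lambda\zeta.\tag{10}$$
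Both terms on the left are nonnegative, the first by Jensen's inequality.

*Step 2: choosing the amount of smoothing.* For positive $b,b'$, we have $(b-b')^2/(bb')\ge(\ln b-\ln b')^2$. Thus
$$\frac d{d\tau}\mathbb E\ell_\tau=\frac{\mathcal E(K_\tau g,-1/K_\tau g)}{1-\tau}\ge\mathcal E(\ln K_\tau g).$$
Since $\ell_0=0$, Eq. (10) yields some $\tau\le\eta$ with $\mathcal E(\ln K_\tau g)\le7\lambda\zeta/\eta$. Fix this $\tau$ and put $\phi=-\lambda^{-1}\ln K_\tau g$. Then
$$0\le\phi\le1,\qquad\mathcal E(\phi)\le\frac{7\zeta}{\eta\lambda},\qquad f-\phi=\ell_\tau/\lambda\ \text{ on }G.$$

*Step 3: comparing $\phi$ with $f$.* Let $G'=G\cap\{\ell_\tau\ge-1\}$. For $\ell\ge-1$, we have $e^\ell-1-\ell\ge\ell^2/3$. So Eq. (10) gives
$$\mathbb E[\mathbf 1_{G'}(f-\phi)^2]\le21\zeta/\lambda.$$
For $x\in G\setminus G'$, let $P$ be the conditional probability that $y\notin G$ or $f(y)-f(x)>1/(2\lambda)$. Then
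$$e^{-1}>K_\tau g(x)/g(x)\ge(1-P)e^{-1/2},$$
so $P>1/3$. Markov's inequality, Eq. (9), and $\lambda^2\le e^\lambda$ now give
$$q(G'^c)\le q(G^c)+3\big(q(G^c)+16\lambda^2u\big)\le48\zeta.$$

*Step 4: modifying $f$.* Let $\tilde f=\phi+\mathbf 1_{G'}(f-\phi)$, which takes values in $[0,1]$. By Eq. (5),
$$\mathcal N(\tilde f)\le2\mathcal E(\phi)+\tfrac2\eta\mathbb E[\mathbf 1_{G'}(f-\phi)^2]\le\frac{56\zeta}{\eta\lambda}.$$
On $G'$ we have $\tilde f=f$, so Eq. (9) at rate $\eta$ gives $\mathcal N_{G'}(\tilde f)\le2u/\eta$. Also $\operatorname{Var}_qf\le\operatorname{Var}_q\tilde f+q(G'^c)$. Combining Eq. (8) with Lemma 4(b),
$$\operatorname{Var}_\nu f\le\frac{4u}\eta+2\pi\sqrt{48\cdot56}\,\frac\zeta{\sqrt{\eta\lambda}}+97\zeta.$$
This suffices, because $\kappa(\eta\lambda)\le9\sqrt{\eta\lambda}\le72$ in this case.

**Case 2: $\eta\lambda>64$.** We amplify the variance by taking independent copies, and then apply Eq. (6).

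Assume $\sigma^2=\operatorname{Var}_\nu f>0$, and let $N=\lceil100/\sigma^2\rceil\le101/\sigma^2$. On $N$ copies of the space, define $F=\sum_{i\le N}(f(x^{(i)})-\mathbb E_\nu f)$. For $(\nu^{\otimes N},F)$, the parameters $\varepsilon$ and $u$ become $N\varepsilon$ and $Nu$.

By the Berry–Esseen theorem, the distribution function of $F/(\sigma\sqrt N)$ under $\nu^{\otimes N}$ differs from the standard normal one by at most
$$\frac{\mathbb E_\nu|f-\mathbb E_\nu f|^3}{\sigma^3\sqrt N}\le\frac1{\sigma\sqrt N}\le0.1.$$
Hence each event $\{\pm F\ge1\}$ has probability at least $1/3$. The set $\{\rho^{\otimes N}<1/12\}$ has $\nu^{\otimes N}$-probability at most $1/12$. So both sets
$$A_\pm=\{\pm F\ge1,\ \rho^{\otimes N}\ge1/12\}$$
have $\nu^{\otimes N}$-probability at least $1/4$.

Data processing gives $N\varepsilon\ge\frac14\ln(1/q^{\otimes N}(A_\pm))-\ln2$, so $q^{\otimes N}(A_\pm)\ge e^{-4(N\varepsilon+1)}$. The function $F$ differs by at least $2$ between the two sets. Eq. (6) and Lemma 4(c) with $c=1/12$ therefore give
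$$e^{-16(N\varepsilon+1)/\eta}\le\Pr(x\in A_-,\ y\in A_+)\le3Nu.$$

If $N\varepsilon>\eta\lambda/64$, then $\sigma^2\le101/N\le6464\,\varepsilon/(\eta\lambda)$. Otherwise the left side above is at least $e^{-\lambda/2}$, and
$$\sigma^2\le303\,e^{\lambda/2}u\le303\,e^\lambda u/(\eta\lambda).$$
Both bounds suffice, because $\kappa(\eta\lambda)\le2\eta\lambda$ in this case. □

### B.3. Upper Bounds for Arbitrary Encoders

Condition on $\hat S_t=\hat s$, and let $\nu$ be the conditional law of the $n=V+1$ views. By Lemma 1, its divergence $\varepsilon_{\hat s}$ averages to at most $\Delta_t$. By Eq. (3), $\operatorname{Var}_\nu f$ averages to $L_t(\hat S_t)$.

*Proof of the upper bound in Theorem 2.* Let $\xi$ be the guess of $\Xi$ at $\hat s$, and let $\delta_{\hat s}$ be its conditional error probability. Take $G=\{\rho\ge1/2,\ \Xi=\xi\}$. Then $q(G^c)\le7\varepsilon_{\hat s}+2\delta_{\hat s}$.

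On $G$, the function $f_v=\mathbb E[f|H_t^{\setminus v},\Xi]$, computed under the data distribution, depends only on $x^{\setminus v}$. Lemma 4(c) gives $\mathcal E_G(f)\le2\sum_v\mathbb E_\nu(f-f_v)^2$. Moreover, $\mathcal E(f)-\mathcal E_G(f)\le n\,q(G^c)$. By Eq. (7) and Lemma 4(b),
$$\operatorname{Var}_\nu f\le\varepsilon_{\hat s}+4\sum_v\mathbb E_\nu(f-f_v)^2+2\pi\sqrt n\,(7\varepsilon_{\hat s}+2\delta_{\hat s}).$$
Average over $\hat s$ and use $1+14\pi<45$. □

*Proof of the upper bound in Theorem 3.* The parameter $u$ of Lemma 5 averages to $\mathbb E_M\mathbb E\operatorname{Var}(f|H_t^{\setminus M},\hat S_t)\le u_t(\eta)$. Hence, for every $\lambda\ge1$,
$$L_t(\hat S_t)\le C_0\Big(\frac{u_t(\eta)}\eta+\frac{\Delta_t+e^\lambda u_t(\eta)}{\kappa(\eta\lambda)}\Big).\tag{11}$$
With $\varepsilon$ and $u$ as in the theorem, choose $\lambda=\ln(e+\varepsilon/u)$. Then $e^\lambda u=eu+\varepsilon$ and $\kappa(\eta\lambda)\ge\eta$. Together with $L_t(\hat S_t)\le1/4$, this gives $L_t(\hat S_t)\le CR$. □

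*Proof of Corollary 1.* Eqs. (1) and (11) hold with any function $Y:\mathcal S\to[0,1]$ in place of $Q^*(\cdot,a)$, since their proofs use no other property of it. Let $Y$ be constant on each class of states with the same transition kernel. The function $Q^*(\cdot,a)$ has this property.

For a tuple $U$ of current sensor readings,
$$\mathrm{err}_t(U)=\frac12\sum_{o,s,s'}\frac{\Pr(s,o)\Pr(s',o)}{\Pr(o)}(Y(s)-Y(s'))^2\le\sum_{Y(s)\ne Y(s')}\sum_o\sqrt{\Pr(s,o)\Pr(s',o)}.$$
Keep each sensor with probability $1/2$. The inner sum then averages to
$$\sqrt{\mu_t(s)\mu_t(s')}\prod_v\big(1-d_v(s,s')/2\big)\le\sqrt{\mu_t(s)\mu_t(s')}\,e^{-D/2}.$$
Hence $\mathrm{err}_t(H_t)+u_t(1/2)\le|\mathcal S|e^{-D/2}$. For $D\ge4$, apply Eq. (11) with $\eta=1/2$ and $\lambda=D/4$. For $D<4$, the bound is trivial.

For the last claim, take $Y$ to be the indicator of one class. Suppose a state in that class and a state outside it had the same limiting representation. Eq. (1) would give $\liminf_t\mathrm{err}_t(\hat S_t)\ge\frac12\min_s\mu(s)$, contrary to the hypothesis. States with the same representation therefore have the same transition kernel, and so the same $Q^*$-values for every reward. □

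## C. Details of the Lower Bounds

We use the environment of Section 5 with $a=1$. When views are missing, we predict $y(x)$ by $\frac12(1+\operatorname{sgn}\sum_{v\text{ visible}}x_v)$. This predictor is exact when $x=0$.

*Proof of the lower bound in Theorem 2.* Let $V$ be even and $k=2$. Deleting one view never changes the sign of the sum, so $\mathrm{err}_t(H_t^{\setminus v})=0$ for all $v$. Since $\Pr(\Sigma_V=0)\le\min\{1/2,V^{-1/2}\}$, Eq. (2) gives $\Delta_t\le2\alpha/\sqrt V$. Take $\alpha=\min\{1,\varepsilon\sqrt V/2\}$.

For odd $V$, use this construction with $V-1$ sensors and add a constant one. In both cases $\alpha\ge\frac13\min\{1,\sqrt{V+1}\,\varepsilon\}$, and $L_t(\hat S_t)=\alpha/4$. □

*Proof of the lower bound in Theorem 3.* First take $V=k=1$ and $\alpha=\min\{1,u/\eta\}$. Then $\Delta_t=0$ and $u_t(\eta)=\alpha\eta/4\le u$. Hence
$$L^*\ge\tfrac14\min\{1,u/\eta\}.\tag{12}$$

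Next assume $\varepsilon>0$. Put $\Lambda=\ln(e+\varepsilon/u)$, $m=2\sqrt{\eta\Lambda}$, and $\bar\kappa=\kappa(\eta\Lambda)=m/2+m^2/4$. Take $k=m\sqrt V$ and let $V\to\infty$. Before conditioning on the margin, the full and visible sums, divided by $\sqrt V$, converge jointly in law to
$$\big(Z,\ (1-\eta)Z+\sqrt{\eta(1-\eta)}\,Z'\big),$$
where $Z$ and $Z'$ are independent standard normals. By Jensen's inequality,
$$\Pr(|Z|\ge m)=e^{-m^2/2}\,\mathbb Ee^{-m|Z|}\ge e^{-m^2/2-m}.\tag{13}$$
So the limit of $\Delta_t/\alpha$ is at most $2\bar\kappa$.

By symmetry, the Gaussian tail bound, and $\eta\le1/2$, the limiting probability that the predictor errs on a nonzero $x$ is at most
$$\mathbb E\big[e^{-Z^2/(4\eta)}\mid Z\ge m\big]\le e^{-\Lambda}\,\mathbb E\big[e^{-(Z-m)^2/(4\eta)}\mid Z\ge m\big].$$
The last expectation is at most $2m$. This is immediate for $m\ge1$. For $m<1$, Eq. (13) bounds the conditional density of $Z$ by $e\sqrt{2/\pi}$, so the expectation is at most $e\sqrt{2\eta}\le2m$.

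Since $2m\le4\bar\kappa$, a large finite $V$ gives
$$\Delta_t\le5\alpha\bar\kappa,\qquad u_t(\eta)\le5\alpha\bar\kappa\,e^{-\Lambda}.$$
Choose $\alpha=\min\{1,\varepsilon/(5\bar\kappa)\}$. Then $\Delta_t\le\varepsilon$ and $u_t(\eta)\le\varepsilon e^{-\Lambda}\le u$, so
$$L^*\ge\tfrac14\min\{1,\varepsilon/(5\bar\kappa)\}.$$
The larger of this bound and Eq. (12) is at least $R/24$. □
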